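\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.25cm,right=2.25cm,top=3cm]{geometry}
\usepackage{hyperref}

\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\LL{\mathcal{L}_\eps}
\newcommand\OO{\mathrm{O}}
\newcommand\oo{\mathrm{o}}
\newcommand\TT{\mathrm{T}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A barrier proof of the instanton expansion]{A barrier proof of the
instanton expansion for low temperature free energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  At low temperature, exponential averages of a diffusion are often governed
  by a single path, the instanton. For smooth coefficients, additive noise
  and a finite horizon, Ferr\'e and Grafke expanded the optimal importance
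  sampling bias around this path, and deduced the first correction to the
  free energy from a matrix Riccati equation. We give a short proof of their
  expansion, with a cubic term restored in the remainder. We assume that the
  Riccati solution does not blow up and that the dominant trajectories
  concentrate on the instanton. Given the first condition, the second is
  also necessary, and we check it when the optimal path is unique and the
  coefficients obey one-sided growth bounds. The proof consists in adding
  one explicit function to the quadratic ansatz, subtracting it, and
  applying It\^o's formula to the two results. It involves no change of
  measure, no expansion of the process and no smooth solution of the
  noiseless Hamilton--Jacobi equation. Under the same assumptions it gives
  the expansion to every order.
\end{abstract}

\maketitle

\section{Introduction}

We study the free energy $\eps\log\E[e^{f(X_T^\eps)/\eps}]$ of a
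diffusion~$X^\eps$ at small temperature~$\eps$. Seen as a function~$g_\eps$
of the initial time and position, this quantity also determines the drift
that makes importance sampling exact. Ferr\'e and Grafke~\cite{FG} proposed
to approximate~$g_\eps$ by a quadratic polynomial centered on the instanton,
whose coefficients solve ordinary differential equations. Their derivation
tilts the process by the Girsanov theorem and expands it in powers
of~$\sqrt\eps$. This leaves a random remainder inside an exponential moment,
and they point out that a precise error analysis remains to be done. The
short derivations of the free energy formula in~\cite{GSV} are also presented
as formal ones.

Two classical routes lead to rigorous results of this kind. The first is
Laplace's method on Wiener space, due in this setting to Azencott and Ben
Arous~\cite{Az,BA}. After localizing by large deviations, one shifts the
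Brownian motion, performs a stochastic Taylor expansion and proves that the
resulting terms are exponentially integrable. The prefactor comes out as an
infinite dimensional Gaussian integral, which must then be related to the
Riccati equation.

The second route is the WKB method, justified by Fleming~\cite{Fl}, Fleming
and Souganidis~\cite{FS} and Fleming and James~\cite{FJ}. It starts from a
region where the noiseless Hamilton--Jacobi equation has a smooth
solution~$u$, and studies the limit of $(g_\eps-u)/\eps$. Its shortest form
known to us is the elementary formula of Elworthy and Truman~\cite{ET}, in
which the process is tilted by~$\nabla u$. Closer to~\cite{FG},
Ferr\'e~\cite{Fe} showed that a small residual in the
Hamilton--Jacobi--Bellman (HJB) equation implies a small error on the free
energy, provided the rescaled residual has a bounded exponential moment along
tilted trajectories.

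Our purpose is to show that the polynomial of~\cite{FG} can be justified
directly. We assume that the Riccati equation has a solution on the whole
time interval and that the dominant trajectories concentrate on the
instanton~$\phi$. The polynomial solves the HJB equation up to a cubic error.
Adding and subtracting
\[
c_t\,\big(\eps+|x-\phi_t|^2\big)^{3/2},
\]
with~$c_t$ an exponential in time, turns it into a supersolution and a
subsolution in a tube around~$\phi$. Stopping the original process at the
boundary of the tube then gives the upper and the lower bound at once. The
remainder we obtain contains a term $|x-\phi_t|^3$ that is missing
from~\cite{FG}, and we show that it cannot be omitted. As a by-product, the
same argument proves the higher order expansions announced in~\cite{FG},
under the same two assumptions.

Several ideas are borrowed. The ansatz is that of~\cite{FG}. Comparison
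arguments are standard for vanishing viscosity problems, and the analytic
approach of~\cite{FS} is the nearest to ours in method. They also underlie
the use of subsolutions in importance sampling~\cite{DW}. Solving an equation
to high order along one trajectory and concluding by a stability estimate is
the scheme of Gaussian beams and semiclassical wave packets~\cite{Ha,Ra}, and
of~\cite{Fe} in the present context. Our contribution is the stability
estimate~\eqref{eq:tube} below and its proof, which we have not found in the
literature.

Section~\ref{sec:setting} fixes the notation and describes the assumptions.
We state the expansion in Section~\ref{sec:gexp} and its consequence for the
free energy in Section~\ref{sec:Zexp}. Section~\ref{sec:examples} contains
examples, and Section~\ref{sec:discussion} compares the argument with earlier
ones. The proof is in Appendix~\ref{app:main}. Appendix~\ref{app:conc}
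checks the concentration property, and Appendix~\ref{app:higher} treats
higher orders.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal bias and small noise limit}
\label{sec:setting}

We collect here the objects entering the expansion, keeping as far as
possible the notation of~\cite{FG}.

\subsection{Dynamics and free energy}

Let $b:\R^d\to\R^d$ and $f:\R^d\to\R$ be smooth, and let
$\sigma\in\R^{d\times m}$ be such that $D=\sigma\sigma^\TT$ is positive
definite. We fix $T>0$ and $x_0\in\R^d$, and suppose that the solutions of
\begin{equation}
  \label{eq:X}
  dX_s^\eps=b(X_s^\eps)\,ds+\sqrt\eps\,\sigma\,dB_s
\end{equation}
do not explode, where~$B$ is a Brownian motion in~$\R^m$. The generator is
$\LL=b\cdot\nabla+\frac\eps2D:\nabla^2$, with $A:A'=\Tr(A^\TT A')$.
Writing~$\E_{t,x}$ for the expectation given $X_t^\eps=x$, we set
\[
\psi_\eps(t,x)=\E_{t,x}\big[e^{f(X_T^\eps)/\eps}\big],\qquad
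g_\eps=\eps\log\psi_\eps,\qquad Z_\eps=g_\eps(0,x_0).
\]
The number~$Z_\eps$ is the free energy. The function~$g_\eps$ is the optimal
bias: the additional drift $D\nabla g_\eps$ leads to an estimator without
variance, see~\cite[Section~2.2]{FG}. We shall not use this property.

\subsection{The residual of a bias}

For a smooth function $g(t,x)$, define
\begin{equation}
  \label{eq:alpha}
  \alpha[g]=\partial_tg+\LL g+\tfrac12\nabla g\cdot D\nabla g
  =\eps\,e^{-g/\eps}(\partial_t+\LL)\,e^{g/\eps}.
\end{equation}
The HJB equation is $\alpha[g]=0$ with $g(T,\cdot)=f$, so we call~$\alpha[g]$
the residual of~$g$. Let~$\tau$ be a stopping time with values in~$[t,T]$,
up to which $(s,X_s^\eps)$ remains in a compact set~$Q$. It\^o's formula
for~$e^{g/\eps}$ shows that
\begin{equation}
  \label{eq:ito}
  \alpha[g]\leq0\ \text{ on }Q\quad\Longrightarrow\quad
  \E_{t,x}\big[e^{g(\tau,X_\tau^\eps)/\eps}\big]\leq e^{g(t,x)/\eps},
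\end{equation}
and the same holds with both inequalities reversed. Indeed the stochastic
integral has a bounded integrand, hence mean zero. This is the only fact from
stochastic calculus used in Appendix~\ref{app:main}.

\subsection{Instanton, Riccati equation and concentration}

Setting $\eps=0$ in the HJB equation gives
\begin{equation}
  \label{eq:HJ}
  \partial_tu+b\cdot\nabla u+\tfrac12\nabla u\cdot D\nabla u=0,
  \qquad u(T,\cdot)=f.
\end{equation}
Throughout, $(\phi_t,\theta_t)_{t\in[0,T]}$ is a solution of the
characteristic system of~\eqref{eq:HJ}, namely the instanton equations
\begin{equation}
  \label{eq:instanton}
  \left\{
  \begin{aligned}
    \dot\phi_t&=b(\phi_t)+D\theta_t, &\qquad \phi_0&=x_0,\\
    \dot\theta_t&=-\nabla b(\phi_t)^\TT\theta_t, & \theta_T&=\nabla f(\phi_T),
  \end{aligned}
  \right.
\end{equation}
where $(\nabla b)_{ij}=\partial_jb_i$. They describe the critical points of
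\[
J(\xi)=f(\xi_T)-\frac12\int_0^T\big(\dot\xi_s-b(\xi_s)\big)\cdot
D^{-1}\big(\dot\xi_s-b(\xi_s)\big)\,ds
\]
among $H^1$ paths with $\xi_0=x_0$. The associated Riccati equation, for a
symmetric matrix~$K_t$, is
\begin{equation}
  \label{eq:riccati}
  \dot K_t+\nabla b(\phi_t)^\TT K_t+K_t\nabla b(\phi_t)
  +\sum_{k=1}^d\theta_{t,k}\nabla^2b_k(\phi_t)+K_tDK_t=0,
  \qquad K_T=\nabla^2f(\phi_T).
\end{equation}

Fluctuations around~$\phi$ have size~$\sqrt\eps$, so we measure temperature
and distance with one quantity:
\[
y=x-\phi_t,\qquad \rho=\big(\eps+|y|^2\big)^{1/2}.
\]
All estimates and limits as $\rho\to0$ are uniform in $t\in[0,T]$. The
contribution to~$\psi_\eps$ of the tube of radius $r>0$ is
\[
\psi_\eps^r(t,x)=\E_{t,x}\big[e^{f(X_T^\eps)/\eps}\,\mathbf 1_{\Omega_r}\big],
\qquad
\Omega_r=\Big\{\max_{t\leq s\leq T}|X_s^\eps-\phi_s|<r\Big\}.
\]
We say that \emph{concentration} holds if, for every $r>0$, there is
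$\gamma>0$ such that
\begin{equation}
  \label{eq:conc}
  \psi_\eps(t,x)\leq\big(1+e^{-\gamma/\eps}\big)\,\psi_\eps^r(t,x)
  \qquad\text{whenever }\rho\leq\gamma.
\end{equation}
This is the Freidlin--Wentzell property~\cite{FW} on
which~\cite[Section~2.3]{FG} relies, written for all starting points close to
the instanton. It is a statement about exponential rates, and says nothing on
the value of~$\psi_\eps^r$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Low temperature expansions}

We first state the result for the optimal bias, and then evaluate it at the
initial point.

\subsection{The optimal bias near the instanton}
\label{sec:gexp}

The approximation of~\cite{FG} is $G=g^1+Z_\eps^1$, where
\begin{equation}
  \label{eq:ansatz}
  \begin{gathered}
    g^1(t,x)=\theta_t\cdot(x-\phi_t)+\tfrac12(x-\phi_t)\cdot K_t(x-\phi_t),\\
    Z_\eps^1(t)=Z^0(t)+\frac\eps2\int_t^TD:K_s\,ds,\qquad
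    Z^0(t)=f(\phi_T)-\frac12\int_t^T\theta_s\cdot D\theta_s\,ds.
  \end{gathered}
\end{equation}

\begin{theorem}
  Suppose that~\eqref{eq:riccati} has a solution on~$[0,T]$. If
  concentration holds, there are $C,\rho_0>0$ such that, for all
  $t\in[0,T]$ and all $(\eps,x)$ with $\rho\leq\rho_0$,
  \begin{equation}
    \label{eq:main}
    \big|g_\eps(t,x)-g^1(t,x)-Z_\eps^1(t)\big|
    \leq C\big(\eps+|x-\phi_t|^2\big)^{3/2}.
  \end{equation}
  Conversely,~\eqref{eq:main} implies concentration.
\end{theorem}

The mechanism is as follows. The residual of~$G$ is $\OO(\rho^3)$. If we
perturb~$G$ by $\pm c_t\rho^3$, every new term in the residual is again
$\OO(\rho^3)$, and one of them is $\pm\dot c_t\rho^3$. When~$c_t$ decreases
fast enough, this term decides the sign of the residual in a thin tube,
and~\eqref{eq:ito} applies. Appendix~\ref{app:main} carries this out.

We prove the converse in Appendix~\ref{app:conc}. We also show there that both
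hypotheses of the theorem, and hence~\eqref{eq:main}, hold in each of the
following situations.
\begin{enumerate}
\item[(a)] Equation~\eqref{eq:HJ} has a smooth solution~$u$ on a tube
  $\{0\leq t\leq T,\ |y|\leq r_0\}$, and $g_\eps\to u$ uniformly on it.
\item[(b)] Equation~\eqref{eq:HJ} has a smooth solution on
  $[0,T]\times\R^d$ and, for some $L\geq0$,
  \begin{equation}
    \label{eq:growth}
    x\cdot b(x)\leq L(1+|x|^2)\quad\text{on }\R^d,\qquad
    \limsup_{|x|\to\infty}\frac{f(x)}{|x|^2}\leq0.
  \end{equation}
\item[(c)] The path~$\phi$ is the only maximizer of~$J$,
  equation~\eqref{eq:riccati} has a solution on~$[0,T]$,
  and~\eqref{eq:growth} holds.
\end{enumerate}
Case~(a) covers the framework of~\cite[Section~3.1]{FG}, when the convergence
mentioned there is understood locally uniformly, as is usual for viscosity
solutions. Case~(b) replaces this convergence by explicit conditions on the
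coefficients. Case~(c) allows shocks in~\eqref{eq:HJ} away from the
instanton.

\begin{remark}[Form of the statement]
  \label{rem:form}
  The remainder is printed in~\cite{FG} as
  $\oo(\eps)+\eps\,\oo(x-\phi_t)$. For fixed $x\neq\phi_t$ this is false in
  general: at $t=T$ the error is the difference between~$f$ and its
  quadratic Taylor polynomial, which does not depend on~$\eps$ (see also
  Section~\ref{sec:sharp}). The formula is intended for
  $x-\phi_t=\OO(\sqrt\eps)$, where~\eqref{eq:main} gives an
  error~$\OO(\eps^{3/2})$. The error remains~$\oo(\eps)$ in the larger range
  $x-\phi_t=\oo(\eps^{1/3})$. Note also that the factor~$1/2$ in~$Z^0(t)$ is
  missing from the displays for~$Z_\eps^1$ in~\cite[Section~3]{FG}, although
  it appears in Appendix~B of that paper.
\end{remark}

\begin{remark}[Higher orders]
  \label{rem:higher}
  Let~$\mathcal P_k$ be the span of the monomials $\eps^jy^\beta$ of weight
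  $2j+|\beta|=k$. If~$K$ exists on~$[0,T]$ and concentration holds, we show
  in Appendix~\ref{app:higher} that, for every $N\geq3$,
  \begin{equation}
    \label{eq:higher}
    g_\eps(t,x)=g^1(t,x)+Z_\eps^1(t)+\sum_{k=3}^NP_t^k(y,\eps)+\OO(\rho^{N+1}),
  \end{equation}
  where each $P_t^k\in\mathcal P_k$ solves a linear ordinary differential
  equation. The case $N=3$ improves the right hand side of~\eqref{eq:main}
  to $\OO(|y|^3+\eps|y|+\eps^2)$.
\end{remark}

\subsection{First correction to the free energy}
\label{sec:Zexp}

At the point $(0,x_0)$ we have $y=0$ and $\rho=\sqrt\eps$. If~$K$ exists
on~$[0,T]$ and concentration holds,~\eqref{eq:main} therefore gives the
perturbative formula of~\cite{FG}:
\begin{equation}
  \label{eq:Z}
  Z_\eps=f(\phi_T)-\frac12\int_0^T\theta_t\cdot D\theta_t\,dt
  +\frac\eps2\int_0^TD:K_t\,dt+\OO(\eps^{3/2}).
\end{equation}
By~\eqref{eq:higher}, the remainder is in fact~$\OO(\eps^2)$, and~$Z_\eps$
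has a full asymptotic expansion in integer powers of~$\eps$. The proof
uses~\eqref{eq:conc} only at the point where~$g_\eps$ is evaluated. For these
statements, concentration of the process started from $(0,x_0)$ is thus
enough.

\begin{remark}[Without concentration]
  The estimate~\eqref{eq:tube} behind the theorem is local. It shows that
  $\eps\log\psi_\eps^r=G+\OO(\rho^3)$, for each small~$r$, around any
  solution of~\eqref{eq:instanton} along which~$K$ exists, whether or not
  this solution is optimal. In particular, the lower bound on~$g_\eps$
  in~\eqref{eq:main} does not require concentration.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}

We go through the three systems simulated in~\cite{FG}, and add one showing
that the exponent in~\eqref{eq:main} is optimal.

\subsection{Ornstein--Uhlenbeck process}

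Take $d=1$, $\sigma=1$, $b(x)=-\kappa x$ and $f(x)=x$. Then
$\theta_t=e^{-\kappa(T-t)}$, $K=0$ and
$\phi_T=\theta_t\phi_t+\int_t^T\theta_s^2\,ds$, so that
$G=\theta_tx+\frac12\int_t^T\theta_s^2\,ds$. Given $X_t^\eps=x$, the
variable~$X_T^\eps$ is Gaussian with mean~$\theta_tx$ and variance
$\eps\int_t^T\theta_s^2\,ds$. Hence $g_\eps=G$, which confirms the
factor~$1/2$ in~$Z^0$.

\subsection{Nonlinear swirl and double well}

The other two systems have a linear observable and the drifts
\[
b(x)=(x_2^3-x_1^3,\,-x_1^3-x_2^3)\quad\text{on }\R^2,\qquad
b(x)=x-x^3\quad\text{on }\R.
\]
These are not globally Lipschitz, but they satisfy $x\cdot b(x)\leq-|x|^4/4$
and $x\,b(x)\leq x^2$ respectively, so~\eqref{eq:growth} holds. By case~(c),
formulas~\eqref{eq:main} and~\eqref{eq:Z} are valid for every horizon at
which~$\phi$ is the only maximizer and~$K$ stays finite. We do not verify
these two properties for the particular horizons used in~\cite{FG}.

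\subsection{Optimality of the remainder}
\label{sec:sharp}

Take $d=1$, $\sigma=1$, $b=0$, $x_0=0$, $f(x)=x-\sin x$ and $T<1$. Then
$\phi=\theta=K=0$ and $G=0$. Since $f(x)\leq x^2/2$, the Cauchy--Schwarz
inequality gives $J(\xi)\leq-\frac{1-T}2\int_0^T\dot\xi_s^2\,ds$, and we are
in case~(c). By Jensen's inequality, for $0<x<\pi$,
\[
g_\eps(t,x)-G(t,x)\geq\E_{t,x}[f(X_T^\eps)]
=x-e^{-\eps(T-t)/2}\sin x\geq x-\sin x.
\]
The right hand side is independent of~$\eps$ and equivalent to $x^3/6$ as
$x\to0$. Thus the exponent~$3/2$ in~\eqref{eq:main} cannot be increased, and
the range $\oo(\eps^{1/3})$ of Remark~\ref{rem:form} cannot be enlarged.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

A proof of~\eqref{eq:main} has two tasks: to discard the trajectories that
leave a neighborhood of the instanton, and to evaluate the contribution of
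the others. The first belongs to leading order large deviations theory. It is
taken as known in~\cite{FG}, and our treatment in
Appendix~\ref{app:growth} is the usual one. The simplification concerns the
second task, which is where the prefactor arises.

Compared with~\cite{Az,BA,FG,Fe}, no random remainder is ever placed in an
exponential, so there is no integrability to establish. There is also no
Gaussian integral to evaluate. The prefactor is present in~$G$ from the
start, because it cancels the term $\frac\eps2D:\nabla^2G$ in the residual.

The WKB proofs~\cite{Fl,FS,FJ,ET} need the function~$u$. In our notation, the
Elworthy--Truman formula reads
\[
\psi_\eps(t,x)=e^{u(t,x)/\eps}\,
\E_{t,x}\Big[\exp\Big(\frac12\int_t^TD:\nabla^2u(s,\widetilde X_s^\eps)\,ds\Big)\Big],
\]
where~$\widetilde X^\eps$ has drift $b+D\nabla u$. To deduce our theorem from
it, one constructs~$u$ near~$\phi$ by inverting the characteristic flow,
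localizes the Girsanov transformation, estimates
$\widetilde X^\eps-\phi$ and the exit probability of~$\widetilde X^\eps$, and
identifies the Taylor coefficients of~$u$. Appendix~\ref{app:main} replaces
these steps by one Taylor expansion and the two pointwise
inequalities~\eqref{eq:sign} and~\eqref{eq:pathwise}.

The method has limits. It gives nothing when~$K$ blows up, and its constants
grow at least exponentially with~$T$. Moreover,~\eqref{eq:main} is an
estimate on~$g_\eps$ near the instanton. It does not show that tilting
by~$g^1$ on the whole space reduces the variance, a question for which we
refer to~\cite{Fe}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proof of~\texorpdfstring{\eqref{eq:main}}{the expansion}}
\label{app:main}

\subsection{The residual}

We drop time indices. From~\eqref{eq:ansatz} we have $\nabla G=\theta+Ky$,
$\nabla^2G=K$ and
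\[
\partial_tG=\tfrac12\theta\cdot D\theta-\tfrac\eps2D:K+\dot\theta\cdot y
+\tfrac12y\cdot\dot Ky-\dot\phi\cdot(\theta+Ky).
\]
Since $\dot\phi=b(\phi)+D\theta$, this gives
\[
\alpha[G]=\big(b(\phi+y)-b(\phi)\big)\cdot(\theta+Ky)+\dot\theta\cdot y
+\tfrac12y\cdot(\dot K+KDK)y.
\]
The right hand side does not contain~$\eps$. In its Taylor expansion at
$y=0$, the linear term vanishes by~\eqref{eq:instanton} and the quadratic
term by~\eqref{eq:riccati}. The terminal conditions say that $G(T,\cdot)$ is
the quadratic Taylor polynomial of~$f$ at~$\phi_T$. Finally, the field
\[
v=b+D\nabla G-\dot\phi
\]
equals $b(\phi+y)-b(\phi)+DKy=\OO(|y|)$. Hence, with $n=3$, there is
$M\geq\max(1,\Tr D)$ such that
\begin{equation}
  \label{eq:res}
  |\alpha[G]|\leq M\rho^n,\qquad |f-G(T,\cdot)|\leq M\rho^n,\qquad
  |v|\leq M\rho\qquad\text{for }\rho\leq1.
\end{equation}
From now on we use only~\eqref{eq:res}. We keep a general exponent $n\geq3$
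for later use.

\subsection{The barrier}

Set
\[
h=c_t\rho^n,\qquad c_t=Me^{2n^2M(T-t)},
\]
and fix $0<r\leq1/(2c_0)$. Let $\eps\leq r^2$. In the tube $|y|\leq r$ we then
have $\rho\leq c_t\rho\leq1$, and so $\rho^n\leq h\leq\rho^2$. Differentiation
gives
\[
\partial_th+\dot\phi\cdot\nabla h=-2n^2Mh,\qquad
\nabla h=\frac{nh}{\rho^2}\,y,\qquad
\nabla^2h=\frac{nh}{\rho^2}\Big(\mathrm{Id}+(n-2)\frac{yy^\TT}{\rho^2}\Big).
\]
Using~\eqref{eq:res} together with $|y|\leq\rho$ and $\eps\leq\rho^2$, we
obtain in the tube
\begin{equation}
  \label{eq:sign}
  \begin{aligned}
    \pm\alpha[G\pm h]
    &=\pm\alpha[G]-2n^2Mh+v\cdot\nabla h+\tfrac\eps2D:\nabla^2h
    \pm\tfrac12\nabla h\cdot D\nabla h\\
    &\leq\Big(1-2n^2+n+\frac{n^2}2+\frac{n^2}2\Big)Mh\leq0.
  \end{aligned}
\end{equation}

\subsection{Stopping}

Start the process at a point with $h(t,x)\leq r^n/2$. This forces $|y|<r$ and
$\eps<r^2$. Let~$\tau$ be the first time $s\in[t,T]$ at which
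$|X_s^\eps-\phi_s|=r$, with $\tau=T$ if there is none, and put
\[
\Psi_\pm=e^{(G\pm h)/\eps},\qquad Y_\pm=\Psi_\pm(\tau,X_\tau^\eps).
\]
By~\eqref{eq:ito} and~\eqref{eq:sign}, we have
$\E_{t,x}[Y_+]\leq\Psi_+(t,x)$ and $\E_{t,x}[Y_-]\geq\Psi_-(t,x)$.

On~$\Omega_r$ we have $\tau=T$, and the second bound in~\eqref{eq:res} gives
$Y_-\leq e^{f(X_T^\eps)/\eps}\leq Y_+$. Outside~$\Omega_r$ we have
$h(\tau,X_\tau^\eps)\geq r^n$, so $Y_-\leq e^{-2r^n/\eps}Y_+$. In both cases,
\begin{equation}
  \label{eq:pathwise}
  Y_--e^{-2r^n/\eps}\,Y_+\ \leq\ e^{f(X_T^\eps)/\eps}\,\mathbf 1_{\Omega_r}
  \ \leq\ Y_+.
\end{equation}
We take expectations and use that $\Psi_+\leq e^{r^n/\eps}\Psi_-$ at the
starting point. The result is
\begin{equation}
  \label{eq:tube}
  \big(1-e^{-r^n/\eps}\big)\,e^{(G-h)/\eps}\ \leq\ \psi_\eps^r\ \leq\
  e^{(G+h)/\eps}\qquad\text{wherever }h\leq r^n/2.
\end{equation}
Combining this with $\psi_\eps^r\leq\psi_\eps$ and~\eqref{eq:conc}, we find
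for small~$\rho$
\[
-h+\eps\log\big(1-e^{-r^n/\eps}\big)\ \leq\ g_\eps-G\ \leq\
h+\eps\,e^{-\gamma/\eps}.
\]
The two exponentially small terms are $\OO(\eps^{n/2})$, and
$h\leq c_0\rho^n$. Therefore $g_\eps-G=\OO(\rho^n)$, which for $n=3$
is~\eqref{eq:main}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the concentration criteria}
\label{app:conc}

Here $n=3$. When~$K$ exists and~$r$ is small,~\eqref{eq:tube} shows that
$\eps\log\psi_\eps^r-Z^0(t)\to0$ as $\rho\to0$. Since~$\psi_\eps^r$ increases
with~$r$, concentration follows once we know that, for all small~$r$,
\begin{equation}
  \label{eq:out}
  \limsup_{\rho\to0}\,\big[\eps\log(\psi_\eps-\psi_\eps^r)(t,x)-Z^0(t)\big]<0.
\end{equation}

\subsection{The converse and case (a)}
\label{app:smooth}

Suppose that~$K$ exists and that, uniformly on some tube $|y|\leq r_0$,
\begin{equation}
  \label{eq:rough}
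  g_\eps\leq G+C|y|^3+\oo(1)\qquad\text{as }\eps\to0.
\end{equation}
In Appendix~\ref{app:main}, take $M\geq C+2$ and $r\leq r_0$. For
small~$\eps$ we then have $g_\eps\leq G+h-r^3$ on $|y|=r$. By the strong
Markov property,
\[
(\psi_\eps-\psi_\eps^r)(t,x)
=\E_{t,x}\big[\psi_\eps(\tau,X_\tau^\eps)\,\mathbf 1_{\Omega_r^c}\big]
\leq e^{-r^3/\eps}\,\E_{t,x}[Y_+]\leq e^{(G(t,x)+h(t,x)-r^3)/\eps},
\]
which gives~\eqref{eq:out}. As~\eqref{eq:main} implies~\eqref{eq:rough}, the
converse part of the theorem is proved.

In case~(a), we differentiate~\eqref{eq:HJ} once and twice. With
$\mathcal D=\partial_t+(b+D\nabla u)\cdot\nabla$, this yields
\[
\begin{gathered}
  \mathcal Du=\tfrac12\nabla u\cdot D\nabla u,\qquad
  \mathcal D\nabla u=-\nabla b^\TT\nabla u,\\
  \mathcal D\nabla^2u+\nabla b^\TT\nabla^2u+\nabla^2u\,\nabla b
  +\sum_k\partial_ku\,\nabla^2b_k+\nabla^2u\,D\,\nabla^2u=0.
\end{gathered}
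\]
By the second identity and~\eqref{eq:instanton}, the vector
$q_t=\nabla u(t,\phi_t)-\theta_t$ solves
$\dot q=-(\nabla b^\TT+\nabla^2u\,D)q$ with $q_T=0$. Thus $q=0$,
and~$\mathcal D$ is the time derivative along~$\phi$. The other two identities
now show that $u(t,\phi_t)=Z^0(t)$ and that $K_t=\nabla^2u(t,\phi_t)$
solves~\eqref{eq:riccati} on~$[0,T]$. Taylor's formula gives
$u=G+\OO(|y|^3+\eps)$, and the convergence $g_\eps\to u$
implies~\eqref{eq:rough}.

\subsection{Cases (b) and (c)}
\label{app:growth}

In case~(b), the previous computation shows that~$K$ exists and that
$\dot\phi=b(\phi)+D\nabla u(t,\phi)$. Integrating the derivative of
$u(s,\xi_s)$ and using~\eqref{eq:HJ}, we get
\[
J(\xi)=u(0,x_0)-\frac12\int_0^T\eta_s\cdot D^{-1}\eta_s\,ds,\qquad
\eta_s=\dot\xi_s-b(\xi_s)-D\nabla u(s,\xi_s).
\]
Hence~$\phi$ is the only maximizer, and it remains to treat case~(c).

We first discard large excursions. Let $V=e^{-\mu t}(1+|x|^2)$ with
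$\mu=2L+3\Tr D$. For $\eps\leq1$, the bound~\eqref{eq:growth} gives
\[
\alpha[V]=-\mu V+e^{-\mu t}\big(2x\cdot b+\eps\Tr D
+2e^{-\mu t}x\cdot Dx\big)\leq0.
\]
Write $X^*=\max_{[t,T]}|X^\eps|$. Applying~\eqref{eq:ito} up to the exit from
the ball of radius $k>|x|$, we obtain
\[
\mathbb P_{t,x}(X^*\geq k)\leq\exp\big((1+|x|^2-e^{-\mu T}k^2)/\eps\big).
\]
For large~$k$, we also have $f\leq\frac12e^{-\mu T}k^2$ on the ball of
radius~$k+1$. Summing over the events $k\leq X^*<k+1$ shows that, for every
large integer~$R$ and all $\rho\leq1$,
\begin{equation}
  \label{eq:tail}
  \E_{t,x}\big[e^{f(X_T^\eps)/\eps}\,\mathbf 1_{X^*\geq R}\big]
  \leq\sum_{k\geq R}e^{-k/\eps}\leq2e^{-R/\eps}.
\end{equation}
We fix such an~$R$ with $R\geq1+\max_t|Z^0(t)|$.

For the bounded trajectories we use Schilder's theorem and the upper bound in
Varadhan's lemma~\cite[Theorem~5.2.3 and Lemma~4.3.6]{DZ}, in the following
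form. Let~$\mathcal W$ be the space of continuous paths $w:[0,T]\to\R^m$ with
$w_0=0$, under the uniform norm. Let $I(w)=\frac12\int_0^T|\dot w_s|^2\,ds$
if $w\in H^1$, and $I(w)=+\infty$ otherwise. Then~$I$ has compact sublevel
sets, and every bounded upper semicontinuous $\Phi:\mathcal W\to\R$ satisfies
\begin{equation}
  \label{eq:varadhan}
  \limsup_{\eps\to0}\,\eps\log\E\big[e^{\Phi(\sqrt\eps B)/\eps}\big]
  \leq\sup_{\mathcal W}\,(\Phi-I).
\end{equation}

Let~$\bar b$ be bounded, Lipschitz and equal to~$b$ on $|x|\leq R$. By
Gronwall's lemma, the solution of
\[
\xi_s=x+\int_t^s\bar b(\xi_{s'})\,ds'+\sigma(w_s-w_t),\qquad t\leq s\leq T,
\]
extended by~$x$ on~$[0,t]$, depends continuously on $(t,x,w)$. Define
\[
F(t,x,w)=
\begin{cases}
  \max\big(f(\xi_T)-Z^0(t),-1\big)
  &\text{if }\max_{[t,T]}|\xi|\leq R\text{ and }\max_{[t,T]}|\xi-\phi|\geq r,\\
  -1&\text{otherwise.}
\end{cases}
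\]
This function is bounded and upper semicontinuous.

We claim that $F-I<0$ when $x=\phi_t$. Otherwise we are in the first case of
the definition, and $f(\xi_T)-I(w)\geq Z^0(t)$. The path that
follows~$\phi$ on~$[0,t]$ and~$\xi$ on~$[t,T]$ then differs from~$\phi$.
Since $\sigma^\TT D^{-1}\sigma$ is an orthogonal projection, the value of~$J$
on this path is at least
\[
f(\xi_T)-I(w)-\frac12\int_0^t\theta_s\cdot D\theta_s\,ds\geq Z^0(0)=J(\phi).
\]
This contradicts the uniqueness of the maximizer.

For $0<\delta<1$, the sets $\{F-I\geq-\delta,\ |x-\phi_t|\leq\delta\}$ are
compact and nested. By the claim their intersection is empty, so one of them
is empty. For this~$\delta$, let~$\Phi(w)$ be the maximum of $F(t,x,w)$ over
$t\in[0,T]$ and $|x-\phi_t|\leq\delta$. Then~$\Phi$ is bounded and upper
semicontinuous, and $\Phi-I\leq-\delta$. On the event $X^*<R$, the
process~$X^\eps$ coincides with the path~$\xi$ driven by $w=\sqrt\eps B$.
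Together with~\eqref{eq:tail}, this gives for $\rho\leq\delta$
\[
e^{-Z^0(t)/\eps}\,(\psi_\eps-\psi_\eps^r)(t,x)
\leq\E\big[e^{\Phi(\sqrt\eps B)/\eps}\big]+2e^{-1/\eps}.
\]
Now~\eqref{eq:out} follows from~\eqref{eq:varadhan}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of~\texorpdfstring{\eqref{eq:higher}}{the higher order expansion}}
\label{app:higher}

By Appendix~\ref{app:main}, it suffices to correct~$G$ so
that~\eqref{eq:res} holds with $n=N+1$. We argue by induction. Suppose
that~$G$ is a polynomial in $(y,\eps)$ with coefficients smooth in time, that
it satisfies~\eqref{eq:res} for some $n\geq3$, and that
\[
v=A_ty+\OO(\rho^2),\qquad A_t=\nabla b(\phi_t)+DK_t.
\]
This is true of $g^1+Z_\eps^1$ with $n=3$. Taylor's formula in $(y,\eps)$
gives
\[
\alpha[G]=R_t+\OO(\rho^{n+1}),\qquad f-G(T,\cdot)=S+\OO(\rho^{n+1}),
\]
with $R_t,S\in\mathcal P_n$ and~$R_t$ smooth in~$t$, because~\eqref{eq:res}
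forces the terms of lower weight to vanish. The operator
$A_ty\cdot\nabla+\frac\eps2D:\nabla^2$ maps the finite dimensional
space~$\mathcal P_n$ into itself. Therefore
\[
\dot P_t+A_ty\cdot\nabla P_t+\tfrac\eps2D:\nabla^2P_t+R_t=0,\qquad P_T=S,
\]
is a linear ordinary differential equation in~$\mathcal P_n$, and it has a
solution $P=P^n$ on~$[0,T]$. Expanding the residual, we find
\[
\alpha[G+P]=\big(\alpha[G]-R_t\big)+(v-A_ty)\cdot\nabla P
+\tfrac12\nabla P\cdot D\nabla P=\OO(\rho^{n+1}),
\]
since $\nabla P=\OO(\rho^{n-1})$ and $2n-2\geq n+1$. The terminal error of
$G+P$ is $\OO(\rho^{n+1})$ as well, and~$v$ changes by
$D\nabla P=\OO(\rho^2)$. Thus $G+P$ satisfies the induction hypothesis with
$n+1$ in place of~$n$. \qed

\end{document}
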